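# The Price of Separating Prediction from Optimization under Causal Transport Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much robustness is lost when a decision rule optimized for a known cost is replaced by the best response to a forecast built without knowing the cost. The nominal distribution has $K$ covariate values, and only the covariates are perturbed, within an order-one causal transport ball. Costs take values in $[0,1]$ and are convex in an $m$-dimensional decision. Given $m$ and a radius $h$, we construct one randomized, calibrated forecast that serves all such costs. At radius $\rho$, the worst-case cost of its plug-in rule exceeds the optimum over all decision rules at radius $h$ by at most a constant times
$$\min\Big\{1,\ \frac{\rho}{h}\,\big[\log K\cdot\min\{m,\log K\}\big]^{\theta}\Big\}.$$
Here $\theta=1/2$ for arbitrary norms and $\theta=1/4$ for the Euclidean norm. Both bounds are optimal in the worst case up to universal constants. They remain optimal if the forecast is followed by robust optimization over a cost-dependent ambiguity set that contains it. For scalar decisions and covariates in Euclidean $\mathbb R^d$, the sharp factor over all sample sizes is $(d\log d)^{1/4}$. The general construction is finite, but we do not show that it is efficient.

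*Key words:* Distributionally robust optimization; causal transport; predict-then-optimize; end-to-end learning; concentration of measure

## 1. Introduction

A decision maker observes a covariate $X$, chooses $w$, and pays $\Psi(w,Z)$ once the outcome $Z$ is revealed. Yang, Zhang, Chen, Gao and Hu [22] protect this decision against distribution shift by solving
$$V(\rho):=\inf_{f}R_\rho(f),\qquad R_\rho(f):=\sup_{\mathbb P\in\mathfrak M_\rho}\mathbb E_{\mathbb P}[\Psi(f(X),Z)].\tag{1}$$
The set $\mathfrak M_\rho$ is a causal transport ball around a nominal distribution $\widehat{\mathbb P}$, and $f$ ranges over all measurable rules. They solve (1) for order-one transport and a convex cost with a scalar decision.

Problem (1) is end to end: each new cost requires a new optimization over rules. The common alternative is to forecast the distribution of $Z$ once and let every user optimize against that forecast. When $\rho=0$ nothing is lost, since the nominal conditional distribution is the right forecast for every cost. This paper determines what is lost when $\rho>0$.

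### 1.1. Discussion on Two-Step Methods

A forecast can be made less sensitive to perturbations by making it coarser. It is therefore natural to compare its worst-case cost at radius $\rho$ with the optimum $V(h)$ at a larger radius $h$, and to ask how large $h/\rho$ must be.

**Example 1 (Jittered kernel weights).** Let the covariate space be Euclidean $\mathbb R^d$. Add Gaussian noise with covariance $(h^2/d)I$ to the observed covariate. Then forecast with the Nadaraya–Watson weights of the same Gaussian kernel. As Section 2 shows, for every convex cost with values in $[0,1]$, the averaged plug-in rule satisfies
$$R_\rho(f)\le V(h)+\sqrt{d/2\pi}\;\rho/h.\tag{2}$$
♣

**Example 2 (Robust problems can force a fragile forecast).** Let $X=Z$ be uniform on $\{-1,1\}^N$. Predicting a signed majority of the bits is a robust problem, because changing the answer typically takes about $\sqrt N$ flips. A forecast that is good for all signed majorities must follow most individual bits. It then reacts to a single flip, which harms a user whose cost depends on that bit. A length of $\sqrt N$ flips is of order $N^{1/2}$ in $\ell_1$ and $N^{1/4}$ in $\ell_2$. ♣

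For scalar decisions, the two examples leave a polynomial gap. We show that Example 2 gives the right order, for every nominal distribution with $2^N$ covariate values.

### 1.2. Our Contributions

Throughout, costs are convex in the decision and take values in $[0,1]$, and the adversary moves covariates only.

(I) We construct a single forecast that competes with the optimal robust rule of every cost with an $m$-dimensional decision (Theorem 1). The main step is a stable randomized signal whose posteriors are concentrated on average (Theorem 2).

(II) We prove matching lower bounds for all $K\ge4$, $m$, $\rho$ and $h$ (Theorem 3). They cover robust optimization around the forecast, even when the ambiguity set is designed with full knowledge of the cost. Up to constants, the worst-case price of separation is $\min\{1,\Gamma\rho/h\}$, where $\Gamma$ is as follows.

| Decision dimension | Arbitrary norm | Euclidean norm |
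|---|---|---|
| $m=1$ | $(\log K)^{1/2}$ | $(\log K)^{1/4}$ |
| $1\le m\le\log K$ | $(m\log K)^{1/2}$ | $(m\log K)^{1/4}$ |
| $m\ge\log K$ | $\log K$ | $(\log K)^{1/2}$ |

(III) We give bounds that do not depend on the sample size (Section 4.2). In Euclidean $\mathbb R^d$, the sharp factor is $(d\log d)^{1/4}$ for $m=1$ and $\sqrt d$ for $m\ge d$. For scalar Lipschitz costs and a fixed additive tolerance, $\log K$ can be replaced by one plus the nominal mutual information between $X$ and $Z$.

### 1.3. Related Literature

*On robust decision rules.* Our benchmark is the model of [22], which extends the Wasserstein newsvendor model of [25]. An entropic variant is studied in [24]. These works optimize a rule for one given cost.

*On prediction and optimization.* Weighting methods [2, 4] and their robust versions [17] build a conditional distribution before optimizing. The comparisons with integrated methods in [11, 12, 15] concern estimation error and misspecification. The work [6] compares robustifying a prediction with robustifying the downstream decision. The gap studied here persists when $\widehat{\mathbb P}$ is known and the forecast is unrestricted.

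*On one forecast for many costs.* Omnipredictors [13, 21] compete with a class of rules for many losses under a fixed distribution. Here both the forecast and its competitors face an adversary, who responds to the rule being used. The proof of Theorem 4 adapts the iterative refinement of [13, 14]. Distributions that are least favorable for many problems at once go back to Huber and Strassen [16].

*On decompositions of metric spaces and measures.* Random partitions of bounded diameter have separation factor $O(\log K)$ in general [3] and $O(\sqrt d)$ in Euclidean space [7]. These are the orders that we find for large $m$. Example 1 combines kernel weights with randomized smoothing [8]. For small $m$, we ask for concentration instead of small diameter. Reaching concentration by Lipschitz tilts that decrease an entropy is an idea of Austin [1], who works on Hamming products; see also stochastic localization [10]. We need the tilts to combine into a signal that is stable in the covariate. Each step is an exponential mechanism [20], and the non-Euclidean stability bound is the usual square-root composition argument [9]. We also use the Yao–Yao partition [19, 23], Lasry–Lions regularization [18], and a stationarity argument familiar from rate-distortion theory [5].

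Section 2 sets up the model. Section 3 gives the upper bound. Section 4 gives the lower bound and the results for arbitrary sample sizes. Section 5 concludes, and the longer proofs follow the references.

## 2. Robust Decision Rules and Forecasts

**Notation.** The covariate space $\mathcal X$ is a subset of a separable normed space, which covers all separable metric spaces. The *Euclidean case* means $\mathcal X\subset(\mathbb R^d,\|\cdot\|_2)$ for any $d$. We set $\theta=1/4$ in that case and $\theta=1/2$ otherwise. Total variation, $\mathrm{TV}$, is the largest difference of probabilities over events. Logarithms are natural. We write $\asymp$ for equality up to universal constant factors.

**Assumption 1.** *The nominal distribution is $\widehat{\mathbb P}=\sum_k p_k\,\delta_{x_k}\otimes\nu_k$, with $p_k>0$ and each $\nu_k$ finitely supported. There are at most $K$ covariate values $x_k$, where $K\ge4$. A cost in the class $\mathcal L_m$ is a measurable function $\Psi:\mathcal D\times\mathcal Z\to[0,1]$ that is convex and continuous in the decision. The set $\mathcal D$ is compact and convex, has dimension at most $m$, and may vary with the cost.*

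### 2.1. Distributionally Robust Benchmark

Let $\varphi_k(w)=\mathbb E_{\nu_k}[\Psi(w,Z)]$. We use the order-one ball with outcomes held fixed, as in equation (5) and the experiments of [22]. Causality says that the law of the new covariate $X_k$ depends only on $k$. Hence
$$R_\rho(f)=\sup\Big\{\sum_kp_k\,\mathbb E\,\varphi_k(f(X_k)):\ \sum_kp_k\,\mathbb E\|X_k-x_k\|\le\rho\Big\}.$$

### 2.2. Forecasts and Signals

**Definition 1 (Forecast).** A *forecast* is a Markov kernel that assigns to each $x\in\mathcal X$ a random distribution $\alpha$ on $\mathcal Z$. It may depend on $\widehat{\mathbb P}$, $m$ and the radii, but not on $\Psi$.

A *plug-in rule* is $f(x)=\mathbb E[w(\alpha)]$, where $w(\alpha)$ is a measurable choice of minimizer of $\mathbb E_\alpha\Psi(\cdot,Z)$.

A *cautious rule* is $f(x)=\mathbb E[W]$, where the random decision $W$ may depend on $x$, $\alpha$ and $\Psi$, subject only to
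$$\mathbb E_{Z\sim\alpha}\Psi(W,Z)\le\inf_{w\in\mathcal D}\sup_{z\in\mathcal Z}\Psi(w,z)\quad\text{almost surely.}$$
◇

Plug-in rules are cautious. So is any rule obtained by minimizing the worst expected cost over an ambiguity set that contains $\alpha$.

Our forecasts come from signals. A *signal* is a Markov kernel $x\mapsto P_x$. It is *$\sigma$-stable* if $\mathrm{TV}(P_x,P_{x'})\le\sigma\|x-x'\|$ for all $x,x'$.

Draw $k\sim p$ and $S\sim P_{x_k}$, and let $\mu_S$ be the posterior of $k$. The signal defines the forecast $\alpha_S=\sum_k\mu_S(k)\nu_k$, with any fixed choice on signals that never occur under $\widehat{\mathbb P}$. This forecast is calibrated: under $\widehat{\mathbb P}$, the law of $Z$ given $\alpha_S$ is $\alpha_S$. Its Bayes risk is
$$B:=\mathbb E\min_{w\in\mathcal D}\sum_k\mu_S(k)\varphi_k(w).$$

**Lemma 1 (Stability).** *Every plug-in rule of a $\sigma$-stable signal satisfies $R_\rho(f)\le B+\sigma\rho$.*

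*Proof.* Let $w_s=w(\alpha_s)$. By Jensen's inequality and $0\le\varphi_k\le1$,
$$\varphi_k(f(x))\le\int\varphi_k(w_s)P_x(\mathrm ds)\le\int\varphi_k(w_s)P_{x_k}(\mathrm ds)+\sigma\|x-x_k\|.$$
Put $x=X_k$ and average. □

**Example 1 (revisited).** The noisy covariate is a signal with $\sigma=\sqrt{d/2\pi}/h$, and its posterior is given by the kernel weights. An adversary can move the covariate to the signal itself at expected cost at most $h$. Every rule then pays at least $B$. Thus $B\le V(h)$, and Lemma 1 gives (2). ♣

## 3. One Forecast for All Costs

**Theorem 1 (Upper Bound).** *Suppose Assumption 1 holds, and put $L=\log K$ and $M=\min\{m+2,L\}$. For every $h>0$ there is a calibrated forecast with finitely many values such that, for all $\Psi\in\mathcal L_m$ and all $\rho\ge0$, every plug-in rule satisfies*
$$R_\rho(f)\le V(h)+C\,(ML)^\theta\,\frac\rho h.$$
*One may take $C=44$ for arbitrary norms and $C=432$ in the Euclidean case.*

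By Lemma 1, we need a stable signal with $B\le V(h)$ for all costs at once. We first find a condition on its posteriors that does not mention the cost.

### 3.1. Concentrated Posteriors

**Definition 2 (Spread).** For a distribution $\mu$ on the indices, let
$$\mathrm{sp}_M(\mu):=\sup_{u_1,\dots,u_J}\ \sum_k\mu(k)\max_{i\le J}\Big(u_i(x_k)-\sum_j\mu(j)u_i(x_j)\Big),$$
where the supremum is over lists of $J\le e^M$ functions that are $1$-Lipschitz. ◇

The spread lies between zero and the diameter of the support. It can be much smaller than the diameter.

**Proposition 1 (Pooling).** *Let $M\ge\min\{m+2,\log K\}$. For every $\mu$, every $\Psi\in\mathcal L_m$ and every rule $f$, there is a map $k\mapsto j(k)$ with*
$$\sum_k\mu(k)\|x_k-x_{j(k)}\|\le3\,\mathrm{sp}_M(\mu),\qquad \sum_k\mu(k)\varphi_k(f(x_{j(k)}))\ge\min_{w}\sum_k\mu(k)\varphi_k(w).$$

Thus an adversary with budget three times the spread can make any rule as bad as the best constant decision.

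*Proof Sketch.* The Yao–Yao theorem gives a decision $c$ and $2^m$ sets of covariates, each of mass at least of order $2^{-m}$. Every convex function of the decision is at least its value at $c$ throughout one of these sets. Small spread makes these sets cheap to reach. See EC.1. □

### 3.2. Stable Signals with Concentrated Posteriors

**Theorem 2 (Localization).** *Let $p$ be a distribution on at most $K$ points, where $K\ge4$. Let $L=\log K$, $1\le M\le L$ and $r>0$. There is a $\sigma$-stable signal with finitely many values such that $\mathbb E\,\mathrm{sp}_M(\mu_S)\le9r$. Here $\sigma=1.6(ML)^{1/2}/r$ for arbitrary norms, and $\sigma=16(ML)^{1/4}/r$ in the Euclidean case.*

*Proof Sketch.* If a posterior has large spread, there is a randomized Lipschitz query, of some strength $\beta$, that reveals information at least $\beta^2r^2/M$. Only $L$ units of information are available. Hence a total squared strength of order $ML/r^2$ suffices, and composition gives the exponent $1/2$.

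In Euclidean space, we also move a hidden copy of the covariate after each answer, along the gradient of that answer. The copy travels a distance of order $r$ on average. Two copies that produce the same answers are pulled together at a rate proportional to the information that distinguishes them. This gives the exponent $1/4$. See EC.2 and EC.3. □

*Proof of Theorem 1.* Use Theorem 2 with $r=h/27$. Fix a cost and any rule $f'$. Given $k$, an adversary draws $S\sim P_{x_k}$ and moves $x_k$ to $x_{j(k)}$, using the map of Proposition 1 for $\mu_S$ and $f'$. This move depends only on $k$ and independent randomness, so it is causal. Its expected length is at most $27r=h$, and it makes $f'$ pay at least $B$. Hence $B\le V(h)$, and Lemma 1 finishes the proof. □

**Remark 1 (Other ambiguity sets).** The proof does not need the $x_k$ to be distinct. Giving each sample its own index yields the same bound for the Wasserstein ball with fixed outcomes, with $K$ the sample size. If outcomes may also move and $\Psi$ is $\ell$-Lipschitz in $z$, then $R_\rho$ grows by at most $\ell\rho$ and $V(h)$ does not decrease. Theorem 1 then holds with the extra term $\ell\rho$. ◇

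## 4. The Price of Separation

Define the price of separation for $\widehat{\mathbb P}$ by
$$\Pi:=\inf_{\text{forecasts}}\ \sup_{\Psi\in\mathcal L_m,\ f\text{ plug-in}}\big[R_\rho(f)-V(h)\big]\le1.$$

### 4.1. Lower Bound

**Theorem 3 (Lower Bound).** *There is a universal $c>0$ with the following property. Let $K\ge4$, $m\ge1$, $\rho,h>0$ and $q\in\{1,2\}$, and define $L,M$ as in Theorem 1. There are $d\le\log_2K$, a finite outcome space, and a nominal distribution with at most $K$ covariate values in $\mathcal X=(\mathbb R^d,\|\cdot\|_q)$, such that the following holds. For every forecast and every choice of a cautious rule $f$ for each cost, some $\Psi\in\mathcal L_m$ satisfies*
$$R_\rho(f)\ge V(h)+c\min\Big\{1,\ (ML)^{1/(2q)}\frac\rho h\Big\}.$$

*Proof Sketch.* Split the bits of Example 2 into blocks, one per decision coordinate, and add a noise bit that the adversary sees and erases. One family of costs forces the forecast to follow most bits. A second cost prevents it from being optimistic about the noise. For a third cost, a cautious rule must react to one particular bit, and the adversary aligns that bit with the noise. See EC.4. □

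Theorems 1 and 3 together prove the table in Section 1.2. The conditional distributions in Theorem 3 are point masses, so the lower bound also holds for Wasserstein balls.

### 4.2. Bounds That Do Not Depend on the Sample Size

**Corollary 1 (Dimension).** *Let $\mathcal X$ be Euclidean $\mathbb R^d$ with $d\ge2$, and let $\rho,h>0$. Taking the supremum over all outcome spaces and finitely supported nominal distributions,*
$$\sup\Pi\asymp\begin{cases}\min\{1,\ (d\log d)^{1/4}\rho/h\},&m=1,\\[2pt]\min\{1,\ \sqrt d\,\rho/h\},&m\ge d.\end{cases}$$

The jittered kernel weights of Example 1 are therefore of optimal worst-case order when $m\ge d$. For scalar decisions, the price is also controlled by the amount of side information.

**Theorem 4 (Information).** *Suppose Assumption 1 holds, and let $I$ be the mutual information between $X$ and $Z$ under $\widehat{\mathbb P}$. For $h>0$ and $0<\varepsilon\le1/2$, there is a calibrated forecast with the following property. For every $\Psi\in\mathcal L_1$ with $\mathcal D=[0,1]$ that is $1$-Lipschitz in the decision, every plug-in rule satisfies*
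$$R_\rho(f)\le V(h)+2\varepsilon+C\Big[\Big(1+\frac I{\varepsilon^2}\Big)\log^2\frac1\varepsilon\Big]^\theta\frac\rho h\qquad\text{for all }\rho\ge0,$$
*where $C$ is universal.*

If demand takes at most $n$ values, for instance, then $I\le\log n$ whatever the number and dimension of the covariates. For small fixed $\varepsilon$, the order $I^\theta$ is optimal. Indeed, the instances of Theorem 3 with $m=1$ have $I\asymp\log K$, and their costs are $1$-Lipschitz once the decision interval is rescaled to $[0,1]$. Both results are proved in EC.5.

## 5. Concluding Remarks

We have determined, up to constants, the worst-case robustness lost by separating prediction from optimization. It depends on the decision dimension and on whether the covariate norm is Euclidean. Three questions remain. The search for queries in Theorem 2 is nonconvex, and we do not know a polynomial-time construction with the same guarantee. Our lower bounds use several costs and a rich outcome space, so narrower families of costs may have a smaller price. Finally, our guarantees are relative to $\widehat{\mathbb P}$ and do not address sampling error.

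# Proofs of Statements

## EC.1. Proof of Proposition 1

The Yao–Yao theorem [19, Theorem 3 and Proposition 4] states the following. If a probability measure on $\mathbb R^m$ vanishes on hyperplanes, then there are a point $c$ and $2^m$ cones with apex $c$, each of mass $2^{-m}$, such that every closed half-space containing $c$ contains one of the cones.

**Lemma EC.1.** *Give finitely many points $y_k\in\mathbb R^m$ weights that sum to one. There are a point $c$ in their convex hull and index sets $G_1,\dots,G_{2^m}$, possibly overlapping, each of weight at least $2^{-m}$, with the following property. For every $g\in\mathbb R^m$, some $i$ satisfies $\langle g,y_k-c\rangle\ge0$ for all $k\in G_i$.*

*Proof.* Spread each weight uniformly over the ball of radius $\delta$ around its point, and apply the theorem. Let $c_\delta$ be the apex, and let $G_i^\delta$ contain the indices whose balls meet cone $i$. Each $G_i^\delta$ has weight at least $2^{-m}$. For every unit vector $g$, some $i$ satisfies $\langle g,y_k-c_\delta\rangle\ge-\delta$ on $G_i^\delta$. In particular, $c_\delta$ is within $\delta$ of the convex hull. Let $\delta\to0$ along a sequence on which the sets are constant and $c_\delta$ converges. □

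*Proof of Proposition 1.* Write $a=\mathrm{sp}_M(\mu)$. For a nonempty index set $A$, let $d_A(x)=\min_{j\in A}\|x-x_j\|$ and $\bar d_A=\sum_k\mu(k)d_A(x_k)$.

Suppose first that $M\ge\log K$. The list of all functions $-d_{\{k\}}$ gives $\sum_k\mu(k)\bar d_{\{k\}}\le a$. Hence some $j$ has $\bar d_{\{j\}}\le a$, and the constant map $j(k)=j$ works.

Now suppose that $M\ge m+2$. Call $A$ *remote* if $\mu(A)\ge2^{-m-1}$ and $\bar d_A>2a$. Take a maximal family $A_1,\dots,A_J$ of disjoint remote sets. The list $0,-d_{A_1},\dots,-d_{A_J}$ has at most $2^{m+1}+1\le e^M$ members, so
$$\sum_i\mu(A_i)\bar d_{A_i}\le a.$$
It follows that the complement $G$ of $\bigcup_iA_i$ has mass at least $1/2$.

Apply Lemma EC.1 to the points $f(x_k)$, $k\in G$, with weights $\mu(k)/\mu(G)$. We obtain $c\in\mathcal D$ and sets $G_i\subset G$ with $\mu(G_i)\ge2^{-m-1}$. By maximality, no $G_i$ is remote, so $\bar d_{G_i}\le2a$.

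Fix any index $k$. For each $\delta>0$, the continuous convex function $\varphi_k$ has an affine minorant on $\mathcal D$ of the form $\varphi_k(c)-\delta+\langle g,\cdot-c\rangle$. Therefore some $i$ satisfies $\varphi_k(f(x_j))\ge\varphi_k(c)-\delta$ for all $j\in G_i$. There are finitely many sets, so one choice $i(k)$ works with $\delta=0$.

Let $j(k)$ index a point of $G_{i(k)}$ nearest to $x_k$. Then
$$\sum_k\mu(k)\varphi_k(f(x_{j(k)}))\ge\sum_k\mu(k)\varphi_k(c),$$
which gives the second inequality. The list $d_{G_1},\dots,d_{G_{2^m}}$ gives the first:
$$\sum_k\mu(k)\,d_{G_{i(k)}}(x_k)\le a+\max_i\bar d_{G_i}\le3a.\qquad\square$$

## EC.2. Query Protocols

Fix $r,\tau>0$. All functions below are defined on the ambient normed space.

For an arbitrary norm, put $\eta=0$ and $\tilde u=u$. In the Euclidean case, put $\eta=r/(2\sqrt\tau)$. For a bounded $1$-Lipschitz function $u$, let
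$$\tilde u(x)=\sup_y\inf_{y'}\Big\{u(y')+\frac{\|y'-y\|^2}{4r}-\frac{\|y-x\|^2}{2r}\Big\}.$$
By [18], $\tilde u$ is differentiable with a $1/r$-Lipschitz gradient. From the formula, it is $1$-Lipschitz, satisfies $|\tilde u-u|\le r$, and takes values in $[\inf u,\sup u]$.

A *query* consists of a finite family of bounded $1$-Lipschitz functions $u$, positive weights $\pi(u)$, and a strength $0<\beta\le\sqrt\tau$. Define
$$\Lambda(y)=\log\sum_u\pi(u)e^{\beta\tilde u(y)},\qquad Q_y(u)=\pi(u)e^{\beta\tilde u(y)-\Lambda(y)}.$$
Given a hidden state $x$, the query is answered as follows.

1. Let $y$ minimize $\Lambda(y)+\|y-x\|^2/(2\eta)$. If $\eta=0$, let $y=x$.
2. Draw and announce $u\sim Q_y$.
3. Replace the state by $x^+=y+\eta\beta\nabla\tilde u(y)$. If $\eta=0$, leave it unchanged.

In the Euclidean case, $\Lambda+\beta\|\cdot\|^2/(2r)$ is convex, since it is a log-sum-exp of convex functions. Also $\eta\beta\le r/2$. Hence $y$ is unique, and
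$$x=y+\eta\nabla\Lambda(y),\qquad\nabla\Lambda(y)=\beta\,\mathbb E_{Q_y}\nabla\tilde u(y),\qquad\|x-y\|\le\eta\beta\le r/2.\tag{EC.1}$$

A *protocol* is a finite tree with a query at each internal node and a child for each answer, such that $\sum\beta^2\le\tau$ along every path. It starts with the covariate as its state and outputs the leaf reached. Each state is a deterministic function of the input and the preceding answers.

**Lemma EC.2.** *The output of a protocol is a $\sigma$-stable signal. Here $\sigma=\sqrt\tau/2$ for arbitrary norms and $\sigma=6/\sqrt\eta$ in the Euclidean case. The expected distance between the input and the final state is at most $r/2$.*

*Proof.* Suppose $\eta=0$. The ratio $\log(Q_x/Q_{x'})$ ranges over an interval of length at most $2\beta\|x-x'\|$. Hoeffding's lemma gives $\mathrm{KL}(Q_x\|Q_{x'})\le\beta^2\|x-x'\|^2/2$. The chain rule and Pinsker's inequality give the claim, and the state does not move.

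Now consider the Euclidean case. By (EC.1), the increment $x^+-x$ has mean zero and second moment at most $\eta^2\beta^2$. The total squared displacement thus has mean at most $\eta^2\tau=r^2/4$.

*One step.* Take two states $x,x'$, with corresponding points $y,y'$, and put $v=y-y'$. Draw the answer from $Q_y$ and use it to update both states. Write $\mathbb E$ and $\mathbb E'$ for expectation under $Q_y$ and $Q_{y'}$. By (EC.1) and the smoothness of $\tilde u$,
$$\|x-x'\|^2\ge\|v\|^2+2\eta\beta\big\langle v,\ \mathbb E\nabla\tilde u(y)-\mathbb E'\nabla\tilde u(y')\big\rangle,$$
$$\mathbb E\|x^+-x'^+\|^2\le\|v\|^2+2\eta\beta\big\langle v,\ \mathbb E\nabla\tilde u(y)-\mathbb E\nabla\tilde u(y')\big\rangle+\eta^2\beta^2\|v\|^2/r^2.$$
Subtracting,
$$\mathbb E\|x^+-x'^+\|^2-\|x-x'\|^2\le-2\eta\,(\mathbb E-\mathbb E')\big[\beta\langle v,\nabla\tilde u(y')\rangle\big]+\eta^2\beta^2\|v\|^2/r^2.$$

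The bracket differs from $\beta(\tilde u(y)-\tilde u(y'))$ by at most $b:=\beta\|v\|^2/(2r)$. Moreover,
$$(\mathbb E-\mathbb E')\big[\beta(\tilde u(y)-\tilde u(y'))\big]=\mathrm{KL}(Q_y\|Q_{y'})+\mathrm{KL}(Q_{y'}\|Q_y)=:H.$$
Pinsker's inequality gives $\|Q_y-Q_{y'}\|_1\le\sqrt H$. The remainder therefore contributes at most $b\sqrt H\le(H+b^2)/2$. Hence
$$\mathbb E\|x^+-x'^+\|^2+\eta H\le\|x-x'\|^2+\frac{\eta\beta^2\|v\|^4}{4r^2}+\frac{\eta^2\beta^2\|v\|^2}{r^2}.$$

By (EC.1) and the convexity noted above, $\langle v,x-x'\rangle\ge(1-\eta\beta/r)\|v\|^2$. Thus $\|v\|\le2\|x-x'\|$. Whenever $\|x-x'\|^2\le\eta$, we obtain
$$\mathbb E\|x^+-x'^+\|^2+\eta H\le\Big(1+\frac{8\eta^2\beta^2}{r^2}\Big)\|x-x'\|^2=\Big(1+\frac{2\beta^2}{\tau}\Big)\|x-x'\|^2.\tag{EC.2}$$

*All steps.* Run the protocol from input $x$, and feed the same answers to a copy started at $x'$. Let $\delta_t$ be the squared distance between the states after $t$ answers. Let $T$ be the first time at which $\delta_t>\eta$ or a leaf is reached.

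Along every path, $\prod(1+2\beta^2/\tau)\le e^2$. Dividing (EC.2) by the partial products and summing gives
$$\mathbb E\Big[\delta_T+\eta\sum_{t<T}H_t\Big]\le e^2\|x-x'\|^2.$$
Put $a=e\|x-x'\|/\sqrt\eta$. Under input $x$, the event $\delta_T>\eta$ has probability at most $a^2$. By the chain rule, the laws of the stopped answer sequences under $x$ and $x'$ have relative entropy at most $a^2$. Outside that event, the stopped sequence is the whole output. Consequently,
$$\mathrm{TV}(P_x,P_{x'})\le\min\{1,\ a/\sqrt2+a^2\}\le2a\le6\|x-x'\|/\sqrt\eta.\qquad\square$$

## EC.3. Proof of Theorem 2

Let $\Delta$ be the diameter of the data. We may assume $\Delta>0$. Set
$$\tau=10ML/r^2,\qquad\beta_1=M/r\le\sqrt\tau,\qquad\beta_0=\min\{\beta_1,\ 8r/\Delta^2\}.$$

The expression in Definition 2 is convex in each $u_i$ and unchanged when a constant is added to $u_i$. We may therefore restrict the $u_i$ to the vertices of the polytope of $1$-Lipschitz functions on the data that vanish at $x_1$. Extend each vertex to a $1$-Lipschitz function on the ambient space, and clip it to its original range. This gives a finite family $U$ of functions, each of oscillation at most $\Delta$.

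**Lemma EC.3.** *At a node of a protocol, let $\mu$ be the posterior of $k$, and let $\xi_k$ be the current state for input $x_k$. For each $\kappa>0$, at least one of the following holds.*

(I) $\mathrm{sp}_M(\mu)\le5r+\kappa\beta_1+2\sum_k\mu(k)\|\xi_k-x_k\|$.

(II) *There is a query with $\beta\in[\beta_0,\beta_1]$ whose answer has mutual information at least $\kappa\beta^2$ with $k\sim\mu$.*

*Proof.* Put $\bar u=\sum_k\mu(k)\tilde u(\xi_k)$. For a distribution $\lambda$ on $U$ and $\beta\in[\beta_0,\beta_1]$, consider the query with weights $\pi(u)=\lambda(u)e^{-\beta\bar u}$ on the support of $\lambda$.

Let $\Lambda^\eta(x)$ be the minimum value in step 1 of the query, with $\Lambda^0=\Lambda$. Let $y_k$ be the minimizer for $x=\xi_k$. Since $\Lambda$ is $\beta$-Lipschitz,
$$\Lambda-\eta\beta^2/2\le\Lambda^\eta\le\Lambda.$$
Maximize the continuous function
$$F(\lambda,\beta)=\frac1\beta\sum_k\mu(k)\Lambda^\eta(\xi_k)-\kappa\beta$$
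over its compact domain.

*Case 1: $\max F\le r$.* Take a list of at most $e^M$ members of $U$. Let $\lambda$ be uniform on it and let $\beta=\beta_1$. Then $\Lambda(\xi_k)\ge\beta_1\max_i(\tilde u_i(\xi_k)-\bar u_i)-M$, so
$$\sum_k\mu(k)\max_i\big(\tilde u_i(\xi_k)-\bar u_i\big)\le r+\frac M{\beta_1}+\frac{\eta\beta_1}2+\kappa\beta_1\le\frac94r+\kappa\beta_1.$$
Since $|\tilde u(\xi_k)-u(x_k)|\le r+\|\xi_k-x_k\|$, statement (I) follows.

*Case 2: $\max F>r$.* Jensen's inequality and Hoeffding's lemma give
$$\sum_k\mu(k)\Lambda(\xi_k)\le\log\sum_u\lambda(u)\sum_k\mu(k)e^{\beta(\tilde u(\xi_k)-\bar u)}\le\beta^2\Delta^2/8.$$
Thus $F(\lambda,\beta_0)\le r$ for all $\lambda$, and a maximizer $(\lambda,\beta)$ has $\beta>\beta_0$.

Each $y_k$ is unique and lies within $r/2$ of $\xi_k$. By the envelope theorem, we may differentiate $\Lambda^\eta(\xi_k)$ in the parameters with $y_k$ held fixed. For $\lambda(u)>0$,
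$$\partial_{\lambda(u)}\Lambda^\eta(\xi_k)=\frac{Q_{y_k}(u)}{\lambda(u)},\qquad\partial_\beta\Lambda^\eta(\xi_k)=\mathbb E_{Q_{y_k}}[\tilde u(y_k)-\bar u].$$
Optimality in $\lambda$ makes $\sum_k\mu(k)Q_{y_k}(u)/\lambda(u)$ constant on the support of $\lambda$. The constant must be one, so $\lambda$ is the marginal law of the answer. The mutual information is therefore
$$\sum_k\mu(k)\,\mathrm{KL}(Q_{y_k}\|\lambda)=\sum_k\mu(k)\Big(\beta\,\mathbb E_{Q_{y_k}}[\tilde u(y_k)-\bar u]-\Lambda(y_k)\Big).$$
Since $\Lambda(y_k)\le\Lambda^\eta(\xi_k)$, this is at least $\beta^2\partial_\beta F+\kappa\beta^2$. Finally, $\partial_\beta F\ge0$ because $\beta>\beta_0$. This proves (II). □

*Proof of Theorem 2.* Choose $J\ge1$ with $4^{-J}\Delta\le r$. The protocol runs in phases $j=0,\dots,J-1$, with $\kappa_j=2^jr^2/M$.

In phase $j$, stop if (I) holds with $\kappa=\kappa_j$. Otherwise, ask the query given by (II). Once the sum of $\beta^2$ within the phase reaches $4L/\kappa_j$, move to the next phase, or stop if none remains.

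Each query has $\kappa_j\beta^2\le L$, because its information is at most the entropy of $k$. Phase $j$ thus spends at most $5L/\kappa_j$, and the total is at most $10L/\kappa_0=\tau$. Since $\beta\ge\beta_0$, the tree is finite.

Condition on any node at which phase $j$ begins. By the chain rule, the expected sum of $\kappa_j\beta^2$ over the phase is at most the entropy at that node, hence at most $L$. By Markov's inequality, the phase exhausts its allowance with probability at most $1/4$. So phase $j$ is reached with probability at most $4^{-j}$, and all phases are exhausted with probability at most $4^{-J}$.

We have $\kappa_j\beta_1=2^jr$. Using (I) and the displacement bound of Lemma EC.2,
$$\mathbb E\,\mathrm{sp}_M(\mu_S)\le5r+\sum_{j\ge0}4^{-j}2^jr+2\cdot\frac r2+4^{-J}\Delta\le9r.$$
The stability constants from Lemma EC.2 are $\sqrt\tau/2\le1.6(ML)^{1/2}/r$ and $6/\sqrt\eta=6(40ML)^{1/4}/r\le16(ML)^{1/4}/r$. □

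## EC.4. Proof of Theorem 3

**Lemma EC.4.** *Let $n$ be odd, and put $N=mn$, $\delta=10^{-6}$ and $F=\delta^2m\sqrt n/2$. Let $b\mapsto x(b)$ map $\{-1,1\}^N$ injectively into $(\mathbb R^{d-1},\|\cdot\|_q)$. Suppose that*

- *vertices that differ in one bit have images at distance at most $\ell$;*
- *vertices that differ in more than $F$ bits have images at distance more than $2h/\delta$.*

*Let $(b_0,b)$ be uniform on $\{-1,1\}^{N+1}$, and let $\widehat{\mathbb P}$ be the law of $X=(x(b),\rho b_0/2)$ and $Z=(b_0,b)$. For every forecast and every choice of cautious rules, some $\Psi\in\mathcal L_m$ satisfies*
$$R_\rho(f)>V(h)+\delta\min\{1,\rho/\ell\}.$$

*Proof.* Put $\chi=\min\{1,\rho/\ell\}$, $\varepsilon=\delta\chi$ and $\gamma=100\varepsilon$. Suppose that $R_\rho(f)\le V(h)+\varepsilon$ for all costs.

The adversary can *erase* $b_0$ by moving the covariate to $(x(b),0)$, at cost $\rho/2$. Below, $b$ is uniform, and $\alpha$, $W$ and $f(b)$ are evaluated at this erased point. We write $(b_0',b')$ for a draw from $\alpha$. Every cost used below equals $1/2$ at $w=0$, so a cautious decision has $\mathbb E_\alpha\Psi(W,Z)\le1/2$.

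*Step 1: The forecast follows some bit.* Split the $N$ bits into $m$ blocks of size $n$. For $\omega\in\{-1,1\}^N$, let $g_j(b)$ be the sign of $\sum\omega_ib_i$ over block $j$. With $t=1/200$, consider
$$\Psi(w,z)=\frac12+\frac1{4m}\sum_{j=1}^m\big[(1-t)|w_j|-w_jg_j(b)\big],\qquad w\in[-1,1]^m.$$

To bound $V(h)$, use the rule that ignores the last coordinate, finds a nearest image $x(\tilde b)$, and sets $w_j=g_j(\tilde b)$. It errs on few blocks, for three reasons.

- Within budget $h$, a move longer than $h/\delta$ has probability at most $\delta$. Otherwise $\tilde b$ and $b$ differ in at most $F$ bits.
- Changing $F$ bits reverses at most $\delta m$ blocks whose sums have absolute value at least $\delta\sqrt n$.
- A block sum has absolute value below $\delta\sqrt n$ with probability at most $2\delta$. Indeed, at most $2\delta\sqrt n$ odd integers qualify, and each has probability at most $1/\sqrt n$.

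The expected fraction of wrong blocks is at most $4\delta$. Therefore $V(h)\le\frac12-\frac t4+2\delta$.

Put $v_j=W_jg_j(b)$, and let $\bar v$ be the average of $\mathbb Ev_j$ over $j$. For $g=\pm1$ we have $(1-t)|w|-wg\ge-twg$. Under erasure, the cautious rule thus pays at least $\frac12-\frac t4\bar v$. It follows that $1-\bar v\le12\delta/t=0.0024$.

Put $y_j=g_j(b)\,\mathbb E_\alpha g_j(b')\in[-1,1]$. Caution gives $\sum_j(1-t)|v_j|\le\sum_jv_jy_j$. Also
$$(1-t)|v_j|\ge1-t-(1-v_j),\qquad v_jy_j\le y_j+(1-v_j).$$
So the average of $\mathbb Ey_j$ is at least $1-t-2(1-\bar v)\ge0.99$. For every $\omega$, the average over $j$ of $\Pr\{g_j(b')\ne g_j(b)\}$ is at most $0.005$.

The forecast does not depend on $\omega$, so we may average over $\omega$. Suppose $b$ and $b'$ differ on a set $T$ of positions in block $j$. In terms of the Fourier–Walsh coefficients of majority on $n$ bits,
$$\Pr_\omega\{g_j(b')\ne g_j(b)\}=\sum_{A:\ |A\cap T|\text{ odd}}\widehat{\mathrm{Maj}}(A)^2\ge|T|\Big(\frac{\mathbb E|\Sigma|}n\Big)^2\ge\frac{|T|}{3n}.$$
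Here $\Sigma$ is a sum of $n$ independent signs, and $(\mathbb E|\Sigma|)^2\ge(\mathbb E\Sigma^2)^3/\mathbb E\Sigma^4\ge n/3$ by Hölder's inequality. Consequently, some bit $i\ge1$ satisfies
$$\Pr\{b_i'\ne b_i\}\le0.02.\tag{EC.3}$$

*Step 2: The forecast is not optimistic about the noise.* Consider $\Psi=\frac12-w(b_0/4+\gamma)$ with $w\in[0,1]$. The constant rule $w=1$ shows that $V(h)\le\frac12-\gamma$. Under erasure, the cautious rule pays $\frac12-\gamma\,\mathbb EW$, so $\mathbb EW\ge0.99$. Caution allows $W>0$ only if $\mathbb E_\alpha b_0'/4\ge-\gamma$. Hence
$$\Pr\{\mathbb E_\alpha b_0'/4<-\gamma\}\le0.01.\tag{EC.4}$$

*Step 3: A cost for which the rule is fragile.* Consider
$$\Psi=\tfrac12+w\big[b_0/4+\gamma(4b_i-1)\big],\qquad w\in[0,1].$$
Again $V(h)\le\frac12-\gamma$. Let $a_\pm=\mathbb E[f(b)\mid b_i=\pm1]$.

If $\alpha\{b_i'=-1\}<1/4$ and $\mathbb E_\alpha b_0'/4\ge-\gamma$, then the bracket has positive mean under $\alpha$, which forces $W=0$. By (EC.3), (EC.4) and Markov's inequality,
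$$a_+\le2(0.08+0.01)=0.18.$$
Under erasure, the rule pays $\frac12+\gamma(3a_+-5a_-)/2$. This is at most $\frac12-0.99\gamma$, so $a_-\ge0.39$.

Now let the adversary erase $b_0$ and, with probability $\chi$, also display the vertex whose $i$th bit is replaced by $-b_0$. The expected length is at most $\rho/2+\chi\ell/2\le\rho$. The rule then pays at least
$$\frac12+\frac\chi8(a_--a_+)-5\gamma\ge\frac12+\frac\chi{40}-5\gamma.$$
Comparing with $\frac12-\gamma+\varepsilon$ gives $\chi/40\le401\varepsilon$. This contradicts $\varepsilon=10^{-6}\chi$. □

*Proof of Theorem 3.* Let $N_0=\lfloor\log_2K\rfloor-1$ and $m'=\min\{m,N_0\}$. Let $n$ be the largest odd integer not exceeding $N_0/m'$. Then $m'\sqrt n\asymp\sqrt{ML}$.

Apply Lemma EC.4 with $m'$ blocks, $x(b)=\ell b/2$ and $\ell=2h/(\delta F^{1/q})$. Both distance conditions hold. There are $2^{m'n+1}\le K$ covariate values in dimension $m'n+1\le\log_2K$. Finally, $\rho/\ell\asymp(ML)^{1/(2q)}\rho/h$. □

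## EC.5. Proofs for Section 4.2

*Proof of Corollary 1.* For $m\ge d$, combine (2) with Theorem 3 for $K=2^d$ and $q=2$. It remains to treat $m=1$.

*Upper bound.* Fix $r>0$. Draw $Y$ uniformly from the ball of radius $dr$ around the input, and announce $A=\{k:\|x_k-Y\|\le dr\}$. Two such balls with centers at distance $t\le2dr$ share a ball of radius $dr-t/2$. This first signal is therefore $1/(2r)$-stable. If $A$ has zero nominal probability, announce nothing more.

Otherwise, the posterior $\mu$ is supported on $A$. Put $\delta=r/d^3$, and round each of these points to a point $\tilde x_k$ of a maximal $\delta$-separated subset. This subset has at most $K'=(1+2d^4)^d$ points. Take the signal of Theorem 2 for the rounded posterior with $M=3$, and apply it to the actual input. Its stability constant satisfies $\sigma\asymp(d\log d)^{1/4}/r$.

We now bound the effect of rounding on the expected spread.

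- Moving all points by at most $\delta$ changes any spread by at most $2\delta$.
- The joint laws of $k$ and the second signal, under actual and rounded inputs, have $\ell_1$ distance at most $2\sigma\delta$.
- On points of diameter $\Delta\le2dr$, the map $v\mapsto\|v\|_1\,\mathrm{sp}_M(v/\|v\|_1)$ is $2\Delta$-Lipschitz in $\ell_1$ on nonnegative weight vectors. To see this, fix a list and an assignment of its members to indices. Each partial derivative of the resulting expression is at most $2\Delta$ in absolute value.

The expected spread is thus at most $9r+2\delta+8dr\sigma\delta=O(r)$. The combined signal is $(1/(2r)+\sigma)$-stable. Take $r$ to be a small constant multiple of $h$, and argue as in the proof of Theorem 1.

*Lower bound.* For bounded $d$, use Theorem 3 with $K=4$. For large $d$, put $D=d-1$. Let $N$ be the largest odd integer at most $(D\log D)/7$, and let $F$ be as in Lemma EC.4 with $m=1$.

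Let $G$ be a $D\times N$ matrix of independent $\mathcal N(0,1/D)$ entries. The chi-square lower tail gives $\Pr\{\|Gv\|\le t\|v\|\}\le(t\sqrt e)^D$ for $t\le1$ and $v\ne0$. Consider the vectors $v\in\{-1,0,1\}^N$ with exactly $j>F$ nonzero entries. The probability that one of them has $\|Gv\|\le e^{-3}\sqrt F$ is at most
$$\min\{(2N)^j,\,3^N\}\;e^{-5D/2}\,(F/j)^{D/2}.$$
If $j\le D/\log(2N)$, this is at most $e^{-3D/2}$. For larger $j$ and large $D$, we have $F/j\le D^{-1/3}$ and $3^N\le D^{D/6}$, so the same bound holds.

With probability tending to one, no such $v$ exists and all columns of $G$ have norm at most $2$. Almost surely, $G$ is injective on the cube. Hence Lemma EC.4 applies to $x(b)=\ell Gb/4$ with $\ell=4e^3\cdot10^6\,h/\sqrt F$. This gives $\rho/\ell\asymp(d\log d)^{1/4}\rho/h$. □

*Proof of Theorem 4.* Set
$$r=h/5,\quad n=\lceil1/\varepsilon\rceil,\quad\beta=(\log n)/r,\quad T=\lfloor I/(2\varepsilon^2)\rfloor+1,\quad\tau=T\beta^2.$$
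We build a protocol one level at a time, starting with no queries.

Suppose the current signal $S$ uses fewer than $T$ queries, and some admissible cost has $B>V(h)+2\varepsilon$. Choose a rule $f'$ with $R_h(f')<B-2\varepsilon$. Divide $[0,1]$ into $n$ equal intervals with midpoints $w_a$. Let $E_a$ be the set of data points that $f'$ sends to interval $a$, and discard empty sets. At every current leaf, ask the query with strength $\beta$, uniform weights, and functions
$$u_a=-\min\{\mathrm{dist}(\cdot,E_a),\Delta\},$$
where $\Delta$ is the diameter of the data.

Fix the input $x_k$, and let $y$ be the point at which this query is answered. By Lemma EC.2 and (EC.1), $\mathbb E\|y-x_k\|\le r$. The entropy of $Q_y$ is at most $\log n$, so
$$\mathbb E_{a\sim Q_y}\tilde u_a(y)\ge\max_a\tilde u_a(y)-r.$$
Some $E_a$ contains $x_k$, and $|\tilde u_a-u_a|\le r$. Hence $\mathbb E_{a\sim Q_y}u_a(y)\ge-\|y-x_k\|-3r$. It follows that
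$$\mathbb E\,\mathrm{dist}(x_k,E_a)\le2\,\mathbb E\|y-x_k\|+3r\le h.$$

Moving $x_k$ to a nearest point of $E_a$ is therefore feasible at radius $h$. Since $\Psi$ is $1$-Lipschitz,
$$\mathbb E\,\Psi(w_a,Z)\le R_h(f')+\varepsilon<B-\varepsilon.$$
If $a$ were redrawn independently of $Z$ given $S$, this expectation would be at least $B$. Pinsker's inequality then shows that the conditional mutual information of $Z$ and $a$ given $S$ exceeds $2\varepsilon^2$.

The signal depends on $Z$ only through $k$, so its mutual information with $Z$ never exceeds $I$. The construction must therefore end before $T$ queries have been added. At that point, $B\le V(h)+2\varepsilon$ for every admissible cost. Lemma EC.2 gives $\sigma=O\big((T\log^2n)^\theta/h\big)$, and Lemma 1 completes the proof. □
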